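# Learning a Labeling of a Graph in Small Space, with a Minimum Spanning Tree That Is Never Stored

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report studies online prediction of node labels when the graph can be read but not held in memory. We describe a learner, the *treetron*, which keeps a record of its mistakes and a table of any chosen size Õ(S). There are three results. (a) On every connected weighted graph with n nodes and m edges, its expected mistake bound is within O(log² n) of the best possible. It needs time Õ(m^{1+ε}) to start and Õ((m/S)^{1+ε}) per prediction. (b) This tradeoff is optimal up to the ε, already on paths with one cut edge. (c) Behind the learner is an algorithm that lists an exact minimum spanning tree, or any path in it, in time Õ(m^{1+ε}) and polylogarithmic space.

## 1. Introduction

A program that classifies web pages or members of a social network can look up links, but may have no room for even one bit per node. The graphtron of (Pelckmans & Suykens, 2008) was designed for this situation. It remembers only the nodes on which it erred and predicts by a vote of the remembered neighbors, aiming at sublinear space and nearly linear time. It does well on cliques. On a path it can be forced into n/2 mistakes even when all labels agree.

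Other learners use more of the graph. The perceptron of (Herbster & Pontil, 2007) needs the pseudo-inverse of the Laplacian. The algorithms of (Herbster et al., 2008; Fakcharoenphol & Kijsirikul, 2008; Cesa-Bianchi et al., 2009) make O(log n) mistakes per cut edge, and random spanning trees improve this on well-connected graphs (Cesa-Bianchi et al., 2013). All of them store at least one word per node. We determine how much time such guarantees cost when that memory is unavailable.

The obstacle is finding one's way in a graph without marking it. Connectivity can be decided in logarithmic space (Aleliunas et al., 1979; Reingold, 2008). But the best published tradeoff known to us, following (Broder et al., 1994), has time Õ(m + n²/S) in space S (Kosowski, 2013), and a substantial improvement was considered unlikely (Apers et al., 2022). Minimum spanning trees can be computed in nearly linear time with O(n) bits (Elmasry et al., 2015). We know of no earlier algorithm for them on sparse graphs with almost linear time and space n^{1−Ω(1)}. Our main step reduces listing and navigating the minimum spanning tree to traversals that are mostly small. We also prove the traversal lemma that this needs.

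Let G be a connected simple graph with n nodes, m edges and integer weights 1 ≤ a_ij ≤ n^{O(1)}. For y ∈ {−1,1}ⁿ, write

$$\mathrm{cut}(y)=\sum_{ij\in E:\ y_i\ne y_j}a_{ij}.$$

Let κ(Φ) be the largest number of parts in a partition of the nodes whose crossing edges weigh at most Φ in total. Label those parts by fair coins and present one node from each. This forces any learner into κ(Φ)/2 expected mistakes with cut(y) ≤ Φ.

The graph is a read-only array of N = 2m half-edges, grouped by node. An entry gives its node, its weight and the position of the opposite half-edge, and each node points to its first entry. Space means writable memory, and output is write-only. Throughout, ε > 0 is fixed, and Õ hides powers of log n that may depend on ε. A probability is *negligible* if it is n^{−ω(1)}. The number of trials is at most polynomial in n.

Let ℓ be a power of two between log² N and 2 log² N. If Z is a sum of ℓ-wise independent indicators with mean μ, then

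$$\Pr\big(|Z-\mu|\ge\max(\mu,\ell)\big)\le 8\cdot2^{-\ell/8}.\tag{1}$$

This follows by taking k = ℓ/4 in the bound Pr(|Z−μ| ≥ A) ≤ 8((kμ+k²)/A²)^{k/2}, valid for k-wise independence with even k ≥ 4 (Bellare & Rompel, 1994). All our random functions are Õ(1)-wise independent. They are stored and evaluated at cost Õ(1) as polynomials over a finite field.

## 2. Treetron Algorithm

Give the edges of G distinct integer *keys* of O(log n) bits, computable in time Õ(1). Form a graph G₀ whose vertices are the N half-edges. Join opposite half-edges by an edge with the original key. Join the half-edges of each node in a path, using distinct keys below all the original ones.

The graph G₀ has maximum degree 3. Its minimum spanning tree T consists of these paths and the minimum spanning tree of G for the given keys. Each half-edge inherits the label of its node, and a node is represented by its first half-edge. Root T anywhere, and let cut_T(y) count its edges whose ends have different labels.

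**Definition 1 (Mistake Subtree)** *Let W be a set of vertices that contains the root and is closed under lowest common ancestors. The mistake subtree is the union of the paths from W to the root. Its edges split into segments, each joining a vertex of W to its nearest proper ancestor in W.*

> **Algorithm 1** Treetron
>
> **Input:** W = {root}, with tag σ(root) = 1
> **repeat**
> 1. Receive v. Let p be its deepest ancestor in the mistake subtree, possibly v itself.
> 2. Let q = p if p ∈ W. Otherwise let q be a nearer end of the segment containing p.
> 3. Predict σ(q) and receive y_v.
> 4. On a mistake, add p and v to W, and set σ(p) = σ(q) = σ(v) = y_v.

The update keeps W closed under lowest common ancestors. Writing M for the set of mistaken trials, we have |W| ≤ 2|M| + 1.

**Theorem 1 (Learning in Small Space)** *Let 1 ≤ S ≤ m. The treetron can be run in space Õ(S + |M|), with setup time Õ(m^{1+ε}) and time Õ((m/S)^{1+ε}) per trial, failing with negligible probability. It makes O(1 + k log n) mistakes, where k is the number of cut edges of G. With the keys of Lemma 2, every fixed labeling y also satisfies*

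$$\mathbb E|M|=O\big(\kappa(\mathrm{cut}(y))\log^2 n\big).$$

The implementation rests on the following result, proved in Sections 3 and 4.

**Theorem 2 (Implicit Minimum Spanning Tree)** *For any keys, the following can be done with negligible probability of failure.*

*(i) List the edges of T once each, or list in order the path of T between two given vertices, in time Õ(m^{1+ε}) and space Õ(1).*

*(ii) Build, in time Õ(m^{1+ε}) and space Õ(S), a table that answers depth, lowest common ancestor and preorder comparison queries on T. A query takes time Õ((m/S)^{1+ε}) and additional space Õ(1).*

The mistake analysis is a halving argument in the spirit of the tree algorithms cited above.

**Lemma 1 (Mistake Bound)** *|M| ≤ 1 + 3 cut_T(y)(1 + log₂ N).*

*Proof:* Call a mistake *crossing* if the path from v through p to q contains a cut edge. If that edge lies between v and p, it enters the mistake subtree, which happens once. If it lies between p and q, its segment shrinks to at most half its length, which happens at most log₂ N times. So there are at most cut_T(y)(1 + log₂ N) crossing mistakes.

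Each crossing mistake creates at most two wrong tags, and initially at most one tag is wrong. In any other mistake y_v = y_p = y_q, so the update repairs the tag of q and creates no wrong tag. □

The keys are a limited-independence version of the random contraction order of (Karger, 1993).

**Lemma 2 (Random Keys)** *There are random keys, specified by Õ(1) bits, for which every y satisfies E cut_T(y) = O(κ(cut(y)) log n).*

*Proof:* Let Q be the least power of two above the total weight, and let R = ⌈6 ln n⌉. Take independent functions g₁,…,g_R on the edges, each pairwise independent and uniform on {1/Q, 2/Q,…,1}. Order the edges by min_i g_i(e)/a_e, breaking ties by position. Scaling turns this order into keys of O(log n) bits.

The case cut(y) = 0 is trivial. Otherwise put Φ = cut(y), κ = κ(Φ), τ = κ/Φ and E_i = {e : g_i(e) ≤ τa_e}. The union F of the sets E_i is an initial segment of the order. Hence cut_T(y) is at most the number of cut edges in F plus the number of components of (V,F). The first term has mean at most RτΦ = Rκ.

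For the second term, add the sets E_i one at a time, and suppose that c > κ components remain. Fewer than κ of them have boundary weight at most 1/τ. Otherwise κ such components, together with the union of the rest, would contradict the definition of κ.

For any other component, the number of boundary edges in the next E_i has mean μ ≥ 1/2. By the second moment inequality it is positive with probability at least μ/(1+μ) ≥ 1/3. If j components acquire an outgoing edge, c drops by at least j/2. Applying this to c − κ of the components shows that E(c−κ)₊ shrinks by a factor 5/6 in each round. After R rounds, Ec ≤ κ + 1. □

*Proof of Theorem 1:* Lemmas 1 and 2 give the mistake bounds. Keep W in a balanced search tree ordered by preorder, storing with each vertex its tag, its depth and its nearest proper ancestor in W.

For v ∉ W, the vertex p is the deeper of the lowest common ancestors of v with its predecessor and its successor in W. If p ∉ W, the lower end of its segment is the first element of W after p. The stored data then give the upper end and q. An update changes O(1) records. So a trial needs O(log n) queries of Theorem 2(ii). □

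For example, on a path with one cut edge the treetron makes O(log n) mistakes. On an unweighted clique, κ(Φ) ≤ 1 + 2Φ/n, so it makes Õ(1 + Φ/n) expected mistakes, where the graphtron bound is O(1 + √Φ). On two cliques joined by a single cut edge it makes O(log n) mistakes, and there the graphtron's constant bound is better.

## 3. Spanning Tree Algorithm

We use the following tool, proved in Section 4.

**Lemma 3 (Traversal)** *Consider a subgraph of G₀ whose edges can be recognized in time Õ(1), and let C be the component of a given vertex. Except with negligible probability, a randomized algorithm reports exactly the vertices of C, possibly with repetitions, and halts. It takes time Õ(|C|^{1+ε}) and space Õ(1).*

Testing each edge with this lemma would take quadratic time. Instead we make each vertex responsible for one tree edge, by the elder rule of persistent homology (Edelsbrunner & Harer, 2010). Random ranks make most of these tasks cheap. Related uses of random ranks and truncated searches appear in (Cohen, 1997; Chazelle et al., 2005).

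A *cluster* is a component of the subgraph of G₀ with keys below some threshold. Kruskal's algorithm arranges the clusters in a binary tree of merges, and each cluster spans a subtree of T. For a cluster C other than G₀, let out(C) be its lightest outgoing edge. This edge joins C to its sibling and is heavier than every edge of T inside either of them.

A *prefix* is a set of vertices reached at some stage by Prim's algorithm, from some starting vertex. There are at most N² prefixes. Prim's algorithm exhausts any cluster containing its start before leaving it, so every cluster is a prefix.

**Definition 2 (Leaders)** *Give the vertices ℓ-wise independent ranks h(v), uniform on the multiples of 2^{−ℓ} in (0,1]. The leader of a cluster is its vertex of least rank. Let D(v) be the largest cluster led by v. Unless v leads G₀, put e(v) = out(D(v)), and let next(v) be the end of e(v) outside D(v). Put s(v) = min(N, 2ℓ/h(v)).*

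By (1) and a union bound, we may assume that the ranks are distinct and that the following holds for every prefix U and every δ ∈ {1, 1/2,…,2^{−ℓ}}:

$$|\{v\in U:h(v)\le\delta\}|\ \text{ is at most }2\max(\delta|U|,\ell),\text{ and is positive if }\delta|U|\ge\ell.\tag{2}$$

**Lemma 4 (Sizes)** *If all ranks in a prefix U are at least θ, then*

$$|U|\le 2\ell/\theta\qquad\text{and}\qquad\sum_{v\in U}s(v)=\tilde O(\min(N,1/\theta)).$$

*Moreover, every strictly nested sequence of sets D(v) has length O(ℓ²).*

*Proof:* The first bound is trivial for θ ≤ 2^{−ℓ}. Otherwise apply (2) with θ/2 ≤ δ < θ.

For the sum, group the ranks into the ℓ+1 intervals (δ/2,δ]. A nonempty group has δ ≥ θ and contributes at most

$$2\max(\delta|U|,\ell)\cdot\min(N,4\ell/\delta)=O(\ell^2\min(N,1/\theta)).$$

In a nested sequence, consider the sets whose leaders have ranks in (δ/2,δ]. The largest of them contains all these leaders and has at most 4ℓ/δ vertices. By (2) there are at most 8ℓ such leaders. □

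**Lemma 5 (One Edge per Vertex)** *The map v ↦ e(v) is a bijection from the vertices other than the leader of G₀ to the edges of T. Both e(v) and next(v) can be computed in time Õ(s(v)^{1+ε}) and space Õ(1).*

*Proof:* Each merge uses one edge of T and ends the leadership of exactly one vertex. This gives the bijection.

To decide whether v leads its cluster at threshold w, run Lemma 3 for the time allowed to a component of size s(v). If it halts, we have seen every rank in the cluster. If it does not, the cluster has more than s(v) vertices, so it contains a smaller rank by Lemma 4.

Binary search finds the largest w at which v leads, and this is the key of e(v). One more traversal of D(v) finds the incident edge with that key. □

Lemma 4 applied to all of G₀ gives Σ_v s(v) = Õ(N). Evaluating e(v) for every v therefore lists T in time Õ(N^{1+ε}) and space Õ(1).

It remains to navigate the tree. The terms below come from invasion percolation (see Damron et al., 2009).

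**Definition 3 (Ponds)** *Let θ ≥ min h. The landmarks are the vertices of rank at most θ. A pond is a maximal cluster without landmarks, and its outlet is its lightest outgoing edge. The orbit of u is u, next(u), next(next(u)),…, stopped at the first landmark β(u).*

**Lemma 6 (Orbits)**

*(a) Iterating next from a vertex of a cluster C reaches the leader of C, without leaving C or repeating a vertex.*

*(b) The orbit of u passes through distinct ponds P₁,…,P_r, leaves each by its outlet, and reaches a landmark. The union of these ponds is a prefix, or is empty if u is a landmark.*

*(c) Among the edges e(x) used by the orbit, the outlets are exactly those heavier than all later ones.*

*Proof:* (a) Use induction on C. Let its children be C₁ and C₂, with the leader in C₁. A start in C₁ is covered by induction. A start in C₂ reaches the leader z of C₂. Then D(z) = C₂ and next(z) ∈ C₁, and induction applies again.

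(b) Suppose that u is not a landmark, and let P₁ be its pond, with leader z. The sibling C′ of P₁ contains a landmark, so D(z) = P₁. By (a), the orbit reaches z and then moves to the end u′ ∈ C′ of the outlet. Again by (a), it stays in C′ until it meets a landmark, because the leader of C′ is one.

Prim's algorithm from u exhausts P₁ and then takes the same outlet. All other edges leaving P₁ are heavier than the tree edges in C′. So, until C′ is exhausted, it continues exactly as Prim's algorithm from u′. Induction on the length of the orbit proves (b).

(c) All edges used after the outlet of P_i are tree edges inside its sibling, and so are lighter than that outlet. If x ∈ P_i is not the leader of P_i, then e(x) is a tree edge inside P_i. It is therefore lighter than the outlet, which comes later. □

**Lemma 7 (Paths)** *If β(u) = β(v), the path of T from u to v can be listed in order in time Õ(min(N,1/θ)^{1+ε}) and space Õ(1). The same bounds hold for computing β(u).*

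*Proof:* By Lemmas 4, 5 and 6(b), one pass along an orbit takes the stated time. This gives β(u).

We can also list the outlets of an orbit, with the leaders of their ponds, in either direction. To process an interval of the orbit, keep its first vertex, its length and the largest key used after it. One pass finds its midpoint and the largest key in its second half. Then process the two halves recursively, in the desired order. At a single step, Lemma 6(c) tells whether the edge is an outlet. This costs O(log N) evaluations per orbit vertex and O(log N) words.

List the outlets of u and of v backwards, side by side, to find their common final part. The desired path crosses the remaining outlets of u forwards and then the remaining outlets of v backwards. The two branches meet in the pond of the first common outlet, or at the landmark if there is none. The path visits each pond at most once, and we know its entry vertex, its exit vertex and the pond's leader z.

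Fill in the piece inside such a pond D(z) recursively, with threshold h(z). The only landmark in D(z) is now z. By Lemma 6(a), the orbits of the entry and exit vertices both end at z, so the recursive call is valid.

Apart from its own recursive calls, this call costs Õ(s(z)^{1+ε}). Ponds treated at the same depth are disjoint, and deeper ponds exclude z. Hence each vertex leads at most one call. All these leaders lie in the two prefixes of the original call, so Lemma 4 bounds the total time as claimed. It also bounds the recursion depth by O(ℓ²). □

*Proof of Theorem 2:* The listing of T was given after Lemma 5. For a path, apply Lemma 7 with θ = min h. This proves (i).

For (ii), let θ be the least power of two that is at least ℓS/N, or 1 if that is smaller. By (2), the set of landmarks is nonempty and has size Õ(S). Call the fibres of β *regions*. A region consists of one landmark and the ponds draining to it, so it spans a subtree of T. If x is not a landmark, e(x) lies inside a region. By counting, the edges of T between regions are exactly the edges e(x) of landmarks x.

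Compute and store these edges and the regions of their ends. This gives a rooted tree of regions. For each region, store its top vertex, the depth of that vertex, and its 2^i-th ancestor regions for all i. The depths need one call of Lemma 7 per region. The total time is Õ(N^{1+ε} + S(N/S)^{1+ε}) = Õ(N^{1+ε}).

For a depth query, list the path to the given vertex from the top of its region. Given u and v, use the table to find their lowest common region and the last vertices u′, v′ of their root paths in it. List the paths from the top of that region to u′ and to v′ side by side. Their last shared vertex is the lowest common ancestor. The next edges of the two root paths, where these exist, decide the preorder, with children ordered by key. □

## 4. Traversal Algorithm

We prove Lemma 3 by repeatedly replacing the graph with a smaller, implicitly represented one. Linking random terminals by walks goes back to (Broder et al., 1994). The shortcuts below are a symmetric variant of the bunches of (Thorup & Zwick, 2005), and their analysis follows the use of bunches as hopsets (Huang & Pettie, 2019).

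Fix an integer J > 10 with (J+7)/(J−10) ≤ 1+ε. We may assume that N is large in terms of J. Let X be a connected graph of maximum degree 3, with ℓ^{J+1} ≤ |X| ≤ N and vertex names of Õ(1) bits. A *query* returns the neighbors of a vertex.

For 1 ≤ j ≤ J, let B_j(u) be the smallest ball around u with at least ℓ^{j+1} vertices, and let r_j(u) be its radius. Put r₀ = 0 and B₀(u) = {u}. Then |B_j(u)| ≤ 4ℓ^{j+1}, and r_j changes by at most 1 along an edge.

Let L_j contain each vertex with probability ℓ^{−j}, ℓ-wise independently, using a separate seed for each j. Thus L₀ contains every vertex. The vertices of L_J are the *terminals*.

**Definition 4 (Shortcut Graph)** *The graph Y contains the edges of X. For each 0 ≤ j < J, it also joins distinct x, x′ ∈ L_j whenever x′ ∈ B_{j+1}(x) and x ∈ B_{j+1}(x′). The cost of a vertex is c(x) = max{ℓ^j : j < J, x ∈ L_j}.*

Note that Y does not depend on the terminals.

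**Lemma 8 (Shortcuts)** *Except with negligible probability:*

*(a) Y has degrees at most ℓ³, the neighbors of x can be listed with ℓ⁵c(x) queries, and Σ_x c(x) ≤ 2J|X|.*

*(b) There are at most 2|X|ℓ^{−J} terminals, and every vertex is within ℓ edges of a terminal in Y.*

*Proof:* By (1), we may assume that every B_j(u) meets L_j, that |B_{j+1}(u) ∩ L_j| ≤ 8ℓ², and that |L_j| ≤ 2|X|ℓ^{−j}. The shortcuts of x at level j are found by exploring at most 1 + 8ℓ² balls of size at most 4ℓ^{j+2}. This proves (a) and the count of terminals.

Let d be the distance in X. We construct numbers H_j such that d(u,u′) ≤ r_j(u) implies that Y has a path of at most H_j edges from u to u′. Take H₀ = 0, and suppose that H_j is given.

First let Δ = d(u,u′) ≤ r_{j+1}(u)/5. If r_j(u) or r_j(u′) is at least Δ, then H_j edges suffice. Otherwise choose x ∈ L_j ∩ B_j(u) and x′ ∈ L_j ∩ B_j(u′). Then d(x,x′) < 3Δ, while r_{j+1}(x) and r_{j+1}(x′) are at least 3Δ. So x and x′ are equal or adjacent in Y, and 2H_j + 1 edges suffice.

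Now let d(u,u′) ≤ r_{j+1}(u), and follow a shortest path from u to u′. At a vertex z with remaining distance R we have r_{j+1}(z) ≥ R. By the first case, we can advance ⌊R/5⌋ using 2H_j + 1 edges. When R < 5 we finish along X. Initially R ≤ ℓ^{J+1}, so we may take

$$H_{j+1}=O(J\log\ell)\,(2H_j+1).$$

Thus H_J = O(J log ℓ)^J ≤ ℓ. Since B_J(u) contains a terminal, (b) follows. □

**Definition 5 (Strands)** *In a layer, each edge of Y is replaced by t = ℓ³ arcs in each direction. Each non-terminal vertex has a bijection from its incoming arcs to its outgoing arcs. Following the bijections splits the arcs into strands, which run from a terminal to a terminal, and cycles avoiding the terminals. An arc is open if it lies on a strand, and closed otherwise.*

**Lemma 9 (Strands)** *Assume Lemma 8(b), and let the bijections be independent and uniform. Then each arc is closed with probability at most ℓ^{−2}. For any partition of the terminals into nonempty sets A and B, there is a vertex v such that, with probability at least 1/(8ℓ), a strand through v joins A and B.*

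*Proof:* Fix a non-terminal vertex v and all bijections except its own. An outgoing arc of v either leads to a terminal before returning, and is called an *exit*, or starts a *loop* back to v. An incoming arc either ends a loop or is an *entry* coming from a terminal. The numbers of entries and exits are equal, say to k.

Entries and exits are open. A given loop is closed with probability 1/(k+1). Indeed, continuing from it draws outgoing arcs without replacement until either its own first arc or one of the k exits appears.

Put γ_v = E[1/(k+1)]. Among t parallel arcs at v, at most k do not belong to loops. By symmetry, parallel arcs have the same unconditional probability of being closed. So every arc at v is closed with probability between γ_v − 1/t and γ_v.

Set γ = 0 at terminals, whose arcs are all open. Then γ_v ≤ γ_u + 1/t for adjacent u and v. Lemma 8(b) gives γ_v ≤ ℓ/t, which is the first claim.

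By Lemma 8(b) and connectedness, a shortest path in Y from A to B has at most 2ℓ+1 edges. Its inner vertices are not terminals. If it has no inner vertex, any arc on it is the required strand. Otherwise fix one forward arc on each of its edges. With probability at least 1/2, all these arcs are open.

Call an inner vertex *mixed* if its entries and exits involve terminals of both A and B. All strands through an unmixed vertex have both ends on one common side. If the fixed arcs are open and no inner vertex is mixed, the side A propagates along the whole path. This is impossible, since the last arc ends in B. Hence some particular inner vertex v is mixed with probability at least 1/(4ℓ).

Being mixed does not depend on the bijection at v, and that bijection induces a uniform matching of entries to exits. At a mixed vertex the matching can respect the sides only if exactly a entries and a exits belong to A, for some 0 < a < k. It then does so with probability $1/\binom ka\le 1/2$. □

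**Lemma 10 (Reduction)** *A random seed of Õ(1) bits defines a graph X′ with the following properties, except with negligible probability.*

*(a) X′ is connected, has maximum degree 3, and satisfies 1 ≤ |X′| ≤ |X|ℓ^{10−J}. Its names are O(log ℓ) bits longer than those of X.*

*(b) A query to X′ takes at most ℓ^{J+7} queries to X, plus Õ(1) time and space. So does finding a vertex of X′ from a vertex of X.*

*(c) Querying every vertex of X′ causes every vertex of X to be queried.*

*Proof:* We first reduce the randomness of a layer. Fix Y, and imagine independent uniform bijections at all vertices, chosen before the terminals. By (1), the trajectory of a given arc, in either direction, has negligible probability of visiting ℓ^{J+1} distinct vertices before a terminal. Apply a union bound and Markov's inequality. For all terminal sets but a negligible fraction, a layer has negligible probability of containing such a trajectory. Fix such a set, satisfying Lemma 8 as well.

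Consider the events that a given arc is open and that a strand through a given vertex joins A and B. Each can be tested by tracing at most 2ℓ⁶ arcs in both directions, giving up on a trajectory after ℓ^{J+1} distinct vertices. The test never accepts wrongly, and it misses the event with negligible probability. It reads at most ℓ^{J+8} bijections, so its acceptance probability is unchanged under ℓ^{J+8}-wise independence.

We therefore give the vertices ℓ^{J+8}-wise independent strings of ℓ⁷ bits. A vertex obtains its bijection by sorting its outgoing arcs by ℓ-bit pieces of its string; ties have negligible probability. Now each arc is open with probability at least 1/2, and each fixed partition of the terminals is crossed with probability at least 1/(10ℓ).

Take ℓ³ such layers with independent seeds. Except with negligible probability, every vertex lies on a strand. Also, suppose that the layers so far divide the terminals into b ≥ 2 connected classes. The next layer joins each class to another with probability at least 1/(10ℓ). So E(b−1) shrinks by a factor 1 − 1/(20ℓ) per layer, and the strands finally connect all terminals, except with negligible probability.

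Give an arc uv the cost c(u) + c(v) ≤ 2ℓ^{J−1}. With a fresh ℓ-wise independent function, make each arc a *checkpoint* with probability equal to its cost divided by ℓ^J. By (1), every stretch of a strand with cost at least ℓ^{J+1} contains a checkpoint. Each vertex has at most 2ℓ⁹ arc ends over all layers, so Lemma 8(a) and (1) bound the number of checkpoints by 8J|X|ℓ^{9−J}.

To form X′, replace each terminal by a path with one vertex for each of its arc ends. Replace each strand by a path that joins its two arc ends through its checkpoints. A vertex of X′ is named by one vertex of X and O(log ℓ) bits of indices. This proves (a).

A query to X′ follows a strand, forwards or backwards, to the next checkpoint or terminal. It crosses arcs of total cost O(ℓ^{J+1}) and lists the Y-neighbors of their ends. This takes O(ℓ^{J+6}) queries to X. A starting vertex is found by searching a ball B_J(u) for a terminal. This proves (b). Finally, (c) holds because every vertex of X lies on a strand. □

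*Proof of Lemma 3:* Start with X₀ = C. Run breadth-first search in X_i until it finishes or finds ℓ^{J+1} vertices. In the first case halt. In the second, continue with X_{i+1} = X_i′, using a fresh seed. Report every vertex of X₀ that is queried. By Lemma 10(c), the final search causes all of C to be reported.

If the last level is d, then ℓ^{(J−10)d} ≤ |C|. The time τ_i of a query at level i satisfies τ_{i+1} ≤ ℓ^{J+7}τ_i + Õ(1). The total time is therefore

$$\tilde O\big(\ell^{(J+7)d}\big)=\tilde O\big(|C|^{(J+7)/(J-10)}\big)=\tilde O(|C|^{1+\varepsilon}).$$

There are O(log N) levels, and each uses space Õ(1). □

## 5. Lower Bound

The converse applies to learners with free randomness and unlimited computation. Preprocessing and updates between trials are also free. We only bound the memory carried into a trial, and count the array entries read before predicting.

The instance is the usual encoding of parity in a graph (see Apers et al., 2022). The tradeoff is of the kind known for prefix sums with a small index (Golynski, 2007).

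**Theorem 3 (Memory and Time)** *Let n be even and log₂ n ≤ S ≤ n/2000. For every learner with S bits of memory, there are a path on n nodes, a labeling with cut(y) = 1, and a sequence of distinct nodes with the following property. In expectation, on Ω(n) trials the learner either errs or reads Ω(n/S) entries.*

*Proof:* Put k = (n−2)/2, and draw x ∈ {0,1}^k uniformly. The nodes are (i,a) with 0 ≤ i ≤ k and a ∈ {0,1}. Join (i−1,a) to (i, a⊕x_i), and join (0,0) to (0,1). This graph is a path.

Write π_i = x₁⊕…⊕x_i, and label (i,a) by (−1)^{a⊕π_i}. Only the edge in column 0 is cut. Each array entry depends on at most one bit of x.

Put g = 50S, t = ⌊k/(500S)⌋ and b = 10t, so that k/2 ≤ gb ≤ k. Fix the learner's random bits. A memory state and a trial number then determine a predictor of π_i for every i. There are at most 2^{2S} such predictors. Make each of them guess 0 whenever it would read more than t entries.

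Fix a predictor and an offset 1 ≤ r ≤ b. Run the predictor on the columns r, r+b,…,r+(g−1)b. Of the g−1 blocks of x between these columns, at most gt/b = g/10 are read completely. Given everything read, the parities of the other blocks are independent and uniform. So each pattern of errors has probability at most 2^{1−0.9g}. At most 2^{0.82g} patterns contain g/4 errors or fewer.

A union bound over predictors and offsets gives 2^{3S+1−0.08g} ≤ 1/2. Thus, with probability at least 1/2 over x, every predictor errs on more than a quarter of the columns 1,…,gb.

Present the nodes (i,0) of these columns in random order. For such an x, in each of the first ⌊gb/8⌋ trials the current predictor errs on at least gb/8 unused columns. With probability at least 1/8, the learner therefore errs or reads more than t entries. Averaging over its random bits, and then fixing x and the order, proves the theorem. □

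## 6. Discussion

We close with some consequences and limits.

1. The resource goals of the graphtron cannot be combined with a good mistake bound on all graphs. By Theorem 3, a learner with o(n) mistakes on paths with one cut edge needs total time Ω(n²/S). Theorem 1 attains this on all sparse graphs, up to the ε and logarithmic factors, for every S above the number of mistakes.

2. Limited memory costs little in accuracy. For every S, the treetron makes the same predictions as if it had stored T. For each weighted graph and cut budget, its expected mistake bound is within O(log² n) of that of any learner with unlimited resources.

3. Theorem 2 does not involve learning. With the edge weights as keys, it gives exact minimum spanning trees and explicit bottleneck paths in time Õ(m^{1+ε}) and polylogarithmic space.

4. The algorithms are randomized, and the hidden powers of log n grow as ε decreases, so we make no claim of practical speed. We have not shown that ε can be removed. The lower bound uses sparse graphs, and dense graphs may allow faster prediction.
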